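# A polynomial-size, nearly exact incremental input-to-state stability condition for recurrent neural networks of subexponential growth

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper establishes a linear matrix inequality (LMI) condition for the incremental input-to-state stability (δISS) of discrete-time recurrent neural networks made of linear units and nonlinear units with bounded slopes. The condition depends on a horizon. At horizon zero it contains the condition of D'Amico, La Bella, and Farina. It holds at some horizon if and only if the network is δISS for all activation functions with the given slope bounds. The main result bounds this horizon through the growth of the connection graph, instead of the number of neurons. Under a fixed subexponential growth bound, as for ring and lattice architectures, and for any fixed $\varepsilon>0$, every network with worst-case contraction rate at most $1-\varepsilon$ is certified by an LMI whose order and number of constraints are linear in the network size. Unless P = NP, no polynomial-time test gives this guarantee for every $\varepsilon$ under an exponential growth bound, and the cost cannot be polynomial in $1/\varepsilon$.

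**Index Terms.** Recurrent neural networks, incremental stability, linear matrix inequalities, joint spectral radius.

---

A recurrent neural network (RNN) used as a model or as a controller should forget its initialization, and should respond similarly to similar inputs. Incremental input-to-state stability (δISS) [2], [3] expresses both requirements. For networks of the form $x(k+1)=f(Ax(k)+Bu(k))$, D'Amico, La Bella, and Farina [1] showed that δISS follows from one Lyapunov inequality with a structured unknown.

Their test is inexpensive, but it rejects networks that are δISS with a wide margin. This paper shows that the loss can be made arbitrarily small, at polynomial cost, when the number of neurons reached by a signal in $t$ steps grows subexponentially with $t$.

### A. State of the art and contribution

The condition in [1] uses only Lipschitz constants. Monotonicity of the activations can be exploited through a full Lyapunov matrix and diagonal multipliers, see [4] and the recent sharp formulation in [5]. The cost of such LMIs for deep networks is reduced in [6], without enlarging the certified set. All incremental quadratic constraints of the repeated rectified linear unit (ReLU) are described in [7], through exponentially many copositivity conditions. However, any test based on one-step contraction in a constant quadratic norm remains conservative, as Section V illustrates.

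Exact conditions come from the classical link between absolute stability and linear inclusions [8], and hence from the joint spectral radius [9]. This radius can be approximated by path-dependent Lyapunov functions [10], Kronecker liftings [11], or sums of squares [12]. A network with $\nu$ nonlinear units has $2^\nu$ modes, so these methods, applied directly, have exponential size even for a ring of neurons. Sparsity has been used to accelerate multiplier tests [13]. We are not aware of an earlier result using it to bound their conservatism independently of the network size.

The contributions are the following.

1. An LMI condition is given for the whole class of [1] (Theorem 2). It contains the condition of [1] and the monotone discrete-time firing-rate condition of [5]. For every input matrix, it is necessary and sufficient for δISS under all activations with the given slope bounds (Theorem 4).
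2. The horizon needed by the LMI is bounded through the growth of the connection graph (Theorem 3). This is the main result. For a fixed subexponential growth bound and a fixed stability margin, the order of the LMI and the number of constraints are linear in the number of states (Corollary 1).
3. The corresponding decision problem is solved in polynomial time. Unless P = NP, exponential growth cannot be allowed, and the cost cannot be polynomial in the inverse margin (Theorem 5).

Several ingredients are borrowed. Absolute norms were related to joint spectral radii with diagonal sign matrices by Friedland [14]. Bases of maximal volume go back to Auerbach, and are applied to joint spectral radii in [15]. The nonnegative matrix of Section III is of the type used in $\ell_1$ robustness analysis [16]. Letting exponential decay overcome slow volume growth is the principle of finite-size criteria in statistical mechanics [17]. Reductions from maximum cut to robustness problems appear in [18].

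### B. Paper outline

Section I describes the networks and their growth function. Section II presents the condition and compares it with earlier ones. Its exactness and size are studied in Section III, and its computational limits in Section IV. Section V works out an example and Section VI concludes. Some proofs are collected in the Appendix.

### C. Notation and basic definitions

The $i$-th row of a matrix $A$ is $A_i$, its entries are $a_{ij}$, and its spectral radius is $\operatorname{sr}(A)$. Absolute values and the relations $\le$, $<$ act entrywise, whereas $\prec$, $\preceq$ refer to definiteness. The symbol $\|\cdot\|$ stands for the Euclidean norm and its induced norm, and $\|v\|_P^2=v^TPv$. The canonical vectors of $\mathbb R^n$ are $e_1,\dots,e_n$, and $\mathbf 1$ is a vector of ones. The classes $\mathcal K_\infty$ and $\mathcal{KL}$ are the usual ones.

**Definition 1** (δISS [3]). A system with state in $\mathbb R^n$ and input in $\mathbb R^m$ is δISS if, for some $\beta\in\mathcal{KL}$ and $\gamma\in\mathcal K_\infty$, any two trajectories driven by bounded inputs satisfy
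$$\|x_1(k)-x_2(k)\|\le\beta(\|x_1(0)-x_2(0)\|,k)+\gamma\big(\sup_s\|u_1(s)-u_2(s)\|\big)\quad\forall k\ge0 .$$

**Property 1** (bounded real lemma, see [19]). Let $\operatorname{sr}(F)<1$, and let the system $z(k+1)=Fz(k)+G\eta(k)$, $z(0)=0$, have $\ell_2$ gain smaller than one from $\eta$ to $Hz$. Then there is $P\succ0$ such that $\|Fz+G\eta\|_P^2+\|Hz\|^2<\|z\|_P^2+\|\eta\|^2$ for all $(z,\eta)\neq0$.

## I. Problem statement

The networks under study are
$$x(k+1)=f(Ax(k)+Bu(k)),\tag{1}$$
where $x(k)\in\mathbb R^n$, $u(k)\in\mathbb R^m$, and $f$ applies a scalar function $f_i$ to the $i$-th entry of its argument. The output equation plays no role and is omitted.

**Assumption 1.** Numbers $c_i\in\mathbb R$ and $r_i\ge0$ are given such that
$$|f_i(v)-f_i(w)-c_i(v-w)|\le r_i|v-w|\qquad\forall v,w\in\mathbb R,\quad i=1,\dots,n .$$

Any $f$ with this property is called *admissible*. The bounds are *tight* if $c_i-r_i$ and $c_i+r_i$ are the infimum and the supremum of the difference quotients of $f_i$. The setting of [1] corresponds to $(c_i,r_i)=(0,L_{pi})$ for a nonlinear unit with Lipschitz constant $L_{pi}$, and to $(1,0)$ for an identity unit. For tanh and ReLU, $(1/2,1/2)$ is tight.

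We order the states so that the set of nonlinear units is $\mathcal L=\{i:r_i>0\}=\{1,\dots,\nu\}$, with $\nu\ge1$. Let $\mathcal D$ be the set of matrices $\Theta=\operatorname{diag}(\theta_1,\dots,\theta_\nu)$ with $|\theta_i|\le1$, and define
$$\bar A=\operatorname{diag}(c_1,\dots,c_n)A,\qquad E=[e_1\ \cdots\ e_\nu],\qquad M(\Theta)=\bar A+E\Theta R,$$
where $R\in\mathbb R^{\nu\times n}$ has rows $R_i=r_iA_i$. The difference of two trajectories of (1) obeys
$$\delta x(k+1)=M(\Theta(k))\,\delta x(k)+d(k),\qquad\|d(k)\|\le\max_i(|c_i|+r_i)\,\|B\|\,\|\delta u(k)\|,\tag{2}$$
for some $\Theta(k)\in\mathcal D$.

Let $\mathcal M_t$ be the set of products of $t$ matrices $M(\Theta)$ with $\Theta\in\mathcal D$, and let $\mathcal M_0=\{I_n\}$. The *worst-case contraction rate* is the joint spectral radius
$$\hat\rho=\lim_{t\to\infty}\max_{\Phi\in\mathcal M_t}\|\Phi\|^{1/t}=\inf_{t\ge1}\max_{\Phi\in\mathcal M_t}\|\Phi\|^{1/t}.\tag{3}$$

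The connection graph has an edge from $j$ to $i$ whenever $a_{ij}\ne0$. For $j\in\mathcal L$, let $\mathcal B_j(t)$ be the set of nonlinear units reachable from $j$ in at most $t$ steps, including $j$.

**Definition 2** (growth function). The growth function of the network is
$$V(t)=\max_{j\in\mathcal L}\ \max\big\{\#\mathcal B_j(t),\ \#\{i\in\mathcal L:j\in\mathcal B_i(t)\}\big\}.$$
A growth bound $V(t)\le\bar V(t)$, $t\ge1$, is *subexponential* if $\bar V(t)^{1/t}\to1$.

The function $V$ is nondecreasing, and $1\le V(t)\le\nu$. It enters the analysis through the following result.

**Proposition 1.** Let $j\in\mathcal L$ and $\Phi=M(\Theta_t)\cdots M(\Theta_1)$, with $t\ge0$. Then:

- (a) $R\Phi e_j$ is supported in $\mathcal B_j(t+1)$;
- (b) $\Phi e_j$ depends only on the entries of $\Theta_1,\dots,\Theta_t$ indexed by $\mathcal B_j(t)$;
- (c) $\Phi e_j$ lies in the span of $\bar A^te_j$ and of the vectors $\bar A^se_i$ with $0\le s<t$ and $i\in\mathcal B_j(t)$.

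*Proof.* Each row of $M(\Theta)$ and of $R$ is a multiple of the corresponding row of $A$, which gives (a). Claims (b) and (c) follow by induction from (a) and the identity $M(\Theta)\Phi e_j=\bar A\Phi e_j+E\Theta R\Phi e_j$. ∎

The examples below have polynomial growth, whatever the values of their nonzero weights. Large dense or random reservoirs, and reservoirs with dense output feedback, generally do not.

### A. Example 1: ring reservoirs

Index the units modulo $n$, and let $a_{ij}\ne0$ only if $i-j\in\{0,\pm o_1,\dots,\pm o_d\}$. Then $V(t)\le(2t+1)^d$ for any offsets $o_1,\dots,o_d$. This covers simple cycle reservoirs and cycle reservoirs with jumps [20], without output feedback.

### B. Example 2: cellular and convolutional RNNs

Place at most $b$ units at each site of $\mathbb Z^d$, and connect only sites whose coordinates differ by at most $w$. Then $V(t)\le b(2wt+1)^d$. Translation invariance is not required, and local linear filters or integrators may be present.

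### C. Example 3: linear dynamics with few neurons

If $\nu$ is bounded, so is $V$, however large and dense the linear part is. This covers the shallow neural autoregressive models in [1] with a bounded number of neurons and a regressor of any length, also in feedback with a linear controller of any order.

## II. A finite-horizon condition for incremental input-to-state stability of RNNs

We first recall the result to be improved.

**Theorem 1** ([1, Theorem 2]). Let $f_i$ have Lipschitz constant $L_{pi}$ for $i\in\mathcal L$, and be the identity, with $L_{pi}=1$, otherwise. Set $\widetilde A=\operatorname{diag}(L_{p1},\dots,L_{pn})A$. Then (1) is δISS if $\widetilde A^TP\widetilde A-P\prec0$ for some $P\succ0$ whose off-diagonal entries vanish in the rows and columns indexed by $\mathcal L$.

Our approach follows the signal emitted by each nonlinear unit exactly for some steps, and only then replaces it by a quadratic bound. Assign an integer *horizon* $h_j\ge0$ to each $j\in\mathcal L$, and define the finite set
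$$\Xi_j=\{M(\Theta_{h_j})\cdots M(\Theta_1)e_j:\ \text{each }\Theta_s\text{ has diagonal entries }\pm1\},$$
so that $\Xi_j=\{e_j\}$ if $h_j=0$.

Let the columns $\xi_{j1},\dots,\xi_{jq_j}$ of $J_j\in\mathbb R^{n\times q_j}$ be a basis of the span of $\Xi_j$. Set $Z_j=\{\zeta:J_j\zeta\in\Xi_j\}$ and $J=[J_1\ \cdots\ J_\nu]$. Blocks with $q_j=0$ are empty. By Proposition 1,
$$q_j\le1+h_jV(h_j),\qquad\#Z_j\le2^{h_jV(h_j)}.\tag{4}$$

**Theorem 2.** Let Assumption 1 hold. Suppose that, for some horizons, there exist $P\succ0$, $\Lambda=\operatorname{diag}(\lambda_1,\dots,\lambda_\nu)\succ0$, and $S=\operatorname{diag}(S_1,\dots,S_\nu)$, with $S_j=S_j^T\in\mathbb R^{q_j\times q_j}$, such that
$$\begin{bmatrix}\bar A^TP\bar A-P+R^T\Lambda R&\bar A^TPJ\\ J^TP\bar A&J^TPJ-S\end{bmatrix}\prec0,\tag{5a}$$
$$\zeta^TS_j\zeta\le\lambda_j\qquad\forall\zeta\in Z_j,\ \forall j\in\mathcal L.\tag{5b}$$
Then $\hat\rho<1$, and system (1) is δISS for every $B$.

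*Proof.* Fix a sequence $\Theta(k)\in\mathcal D$, extended by zero to $k<0$. Write $\Phi(k,s)=M(\Theta(k-1))\cdots M(\Theta(s))$, with $\Phi(s,s)=I_n$. Given $z(0)\in\mathbb R^n$, consider the auxiliary system
$$z(k+1)=\bar Az(k)+\sum_{j\in\mathcal L}\Phi(k+1,k+1-h_j)e_j\,w_j(k-h_j),\tag{6}$$
where $w_j(k)=\theta_j(k)R_jz(k)$ for $k\ge0$, and $w_j(k)=0$ for $k<0$. We claim that
$$\Phi(k,0)z(0)=z(k)+\sum_{j\in\mathcal L}\ \sum_{s=k-h_j}^{k-1}\Phi(k,s+1)e_j\,w_j(s).\tag{7}$$
This holds at $k=0$. Since $M(\Theta(k))z(k)=\bar Az(k)+\sum_je_jw_j(k)$, multiplying (7) by $M(\Theta(k))$ gives
$$\Phi(k+1,0)z(0)=\bar Az(k)+\sum_{j\in\mathcal L}\ \sum_{s=k-h_j}^{k}\Phi(k+1,s+1)e_j\,w_j(s).$$
The terms with $s=k-h_j$, together with $\bar Az(k)$, add up to $z(k+1)$. Hence (7) follows by induction.

The vector $\Phi(k+1,k+1-h_j)e_j$ is affine in each scalar $\theta_i(s)$. It therefore lies in the convex hull of $\Xi_j$, and equals $J_j\zeta_j(k)$ with $\zeta_j(k)$ in the convex hull of $Z_j$. Since (5a) implies $S_j\succ0$, inequality (5b) extends to this hull. Stack the vectors $\zeta_j(k)w_j(k-h_j)$ into $\eta(k)$. Then
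$$z(k+1)=\bar Az(k)+J\eta(k),\qquad\|\eta(k)\|_S^2\le\sum_j\lambda_jw_j(k-h_j)^2.\tag{8}$$

As (5a) is strict, for some $\rho\in(0,1)$ close to one we have
$$\|\bar Az+J\eta\|_P^2+\sum_j\rho^{-2h_j}\lambda_j(R_jz)^2\le\rho^2\|z\|_P^2+\|\eta\|_S^2\qquad\forall z,\eta.\tag{9}$$
Define
$$U(k)=\|z(k)\|_P^2+\sum_j\lambda_j\sum_{s=1}^{h_j}\rho^{2(s-1-h_j)}w_j(k-s)^2 .$$
By (8), (9), and $|w_j(k)|\le|R_jz(k)|$,
$$U(k+1)-\rho^2U(k)=\|z(k+1)\|_P^2-\rho^2\|z(k)\|_P^2+\sum_j\lambda_j\big(\rho^{-2h_j}w_j(k)^2-w_j(k-h_j)^2\big)\le0 .$$
Thus $\|z(k)\|_P\le\rho^k\|z(0)\|_P$.

The products on the right of (7) have bounded length. It follows that $\|\Phi(k,0)\|\le C\rho^k$, with $C$ independent of $k$ and of the sequence $\Theta(\cdot)$. Hence $\hat\rho\le\rho$, and $\|\Phi(k,s)\|\le C\rho^{k-s}$ by a time shift. Finally, (2) yields
$$\|\delta x(k)\|\le C\rho^k\|\delta x(0)\|+\frac{C\max_i(|c_i|+r_i)\|B\|}{1-\rho}\,\sup_s\|\delta u(s)\| ,$$
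which proves δISS. ∎

Feasibility of (5) does not depend on the choice of the bases $J_j$. The enumeration of slopes affects only the scalar constraints (5b), and each of these involves only the neighbourhood of one unit.

### A. Comparison with the stability condition in [1]

**Proposition 2.** If the assumptions of Theorem 1 hold, then (5) is feasible with all horizons equal to zero, for $(c_i,r_i)=(0,L_{pi})$ on $\mathcal L$ and $(c_i,r_i)=(1,0)$ elsewhere.

*Proof.* Take the same $P$, together with $J=E$ and $S_j=\lambda_j=(1+\tau)p_{jj}$, where $\tau>0$. Then (5b) holds. The structure of $P$ gives $\bar A^TPE=0$ and $\|\widetilde Az\|_P^2=\|\bar Az\|_P^2+\sum_jp_{jj}(R_jz)^2$. The quadratic form in (5a) is therefore
$$z^T(\widetilde A^TP\widetilde A-P)z+\tau\sum_{j\in\mathcal L}p_{jj}\big((R_jz)^2-\eta_j^2\big),$$
which is negative definite for small $\tau$. ∎

### B. Comparison with the stability condition in [5] for monotone activations

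For slopes in $[0,1]$, the discrete-time firing-rate condition of [5, Theorem 5] asks for $P\succ0$, a diagonal $Q\succ0$, and $\rho\in[0,1)$ such that
$$\begin{bmatrix}-\rho^2P&A^TQ\\QA&P-2Q\end{bmatrix}\preceq0.\tag{10}$$

**Proposition 3.** If (10) is feasible, then (5) is feasible with $c_i=r_i=1/2$ and all horizons equal to zero.

*Proof.* Choose $\alpha\in(\rho^2,1)$. Use $\alpha P$ as Lyapunov matrix, with $J=I_n$ and $S=\Lambda=2Q$, so that (5b) holds. In the variables $z$ and $y=Az/2+\eta$, the form in (5a) equals
$$\alpha\|y\|_P^2-\alpha\|z\|_P^2+2y^TQ(Az-y).$$
By (10), this is at most $-(1-\alpha)\|y\|_P^2-(\alpha-\rho^2)\|z\|_P^2$. ∎

Section V shows that positive horizons make both inclusions strict.

## III. Exactness and size of the condition

### A. A horizon bound independent of the network size

We first reduce (5) to a test on a nonnegative matrix. A basis $J_j$ is called *adapted* if $Z_j\subseteq[-1,1]^{q_j}$. An adapted basis is obtained by choosing the columns of $J_j$ in $\Xi_j$ so as to maximize $\det(J_j^TJ_j)$. Indeed, replacing the $l$-th column by $J_j\zeta\in\Xi_j$ multiplies this determinant by $\zeta_l^2$. We call such a basis *maximal*.

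Define the $\nu\times\nu$ matrices
$$\Gamma_{ij}(s)=\sum_{l=1}^{q_j}|R_i\bar A^s\xi_{jl}|,\qquad\Gamma=\sum_{s\ge0}\Gamma(s).\tag{11}$$

**Proposition 4.** If the bases are adapted, $\operatorname{sr}(\bar A)<1$, and $\operatorname{sr}(\Gamma)<1$, then (5) is feasible.

*Proof.* The vectors $a=(I_\nu-\Gamma)^{-1}\mathbf 1$ and $b=(I_\nu-\Gamma^T)^{-1}\mathbf 1$ are positive, and satisfy $\Gamma a<a$ and $\Gamma^Tb<b$. Put
$$g_{ijl}(s)=R_i\bar A^s\xi_{jl},\qquad\lambda_j=\frac{b_j}{a_j},\qquad\bar\sigma_{jl}=\frac1{a_j}\sum_{i,s}b_i|g_{ijl}(s)| .$$
We have $\sum_l\bar\sigma_{jl}=(\Gamma^Tb)_j/a_j<\lambda_j$. Hence we can choose $\sigma_{jl}>\bar\sigma_{jl}$ with $\sum_l\sigma_{jl}\le\lambda_j$. Since the bases are adapted, $S_j=\operatorname{diag}(\sigma_{j1},\dots,\sigma_{jq_j})$ satisfies (5b).

Now let $z(k+1)=\bar Az(k)+J\eta(k)$ with $z(0)=0$, where $\eta$ is square summable and vanishes at negative times. The Cauchy–Schwarz inequality gives
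$$(R_iz(k))^2=\Big(\sum_{j,l,s}g_{ijl}(s)\,\eta_{jl}(k-1-s)\Big)^2\le(\Gamma a)_i\sum_{j,l,s}\frac{|g_{ijl}(s)|}{a_j}\,\eta_{jl}(k-1-s)^2 .$$
Multiply by $\lambda_i$, use $\lambda_i(\Gamma a)_i\le b_i$, and sum over $i$ and $k$. This yields
$$\sum_k\|Rz(k)\|_\Lambda^2\le\sum_k\sum_{j,l}\bar\sigma_{jl}\,\eta_{jl}(k)^2 .$$
The $\ell_2$ gain from $S^{1/2}\eta$ to $\Lambda^{1/2}Rz$ is thus smaller than one, and Property 1 provides $P\succ0$ satisfying (5a). ∎

The absolute values in (11) discard cancellations between signals emitted by different units. The next result shows that the resulting loss is controlled by $V$ alone.

**Proposition 5.** Let all horizons equal $h$, let the bases be maximal, and let $\hat\rho<\mu\le1$. Then
$$\operatorname{sr}\Big(\sum_{s\ge0}\mu^{-s}\Gamma(s)\Big)\le\sum_{t>h}t\,V(t)^3\,(\hat\rho/\mu)^t .\tag{12}$$

*Proof.* *Step 1: an absolute norm.* Fix $\rho\in(\hat\rho,\mu)$. As in [9], the function
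$$N(x)=\sup_{t\ge0}\ \max_{\Phi\in\mathcal M_t}\rho^{-t}\|\Phi x\|$$
is a norm on $\mathbb R^n$, and $N(M(\Theta)x)\le\rho N(x)$ for all $\Theta\in\mathcal D$. On $\mathbb R^\nu$ define the norm
$$\|w\|_*=\max_{\Theta\in\mathcal D}N(E\Theta w).$$
It depends only on $|w|$, and $N(Ew)\le\|w\|_*$. The identity $E\Theta R=\frac12(M(\Theta)-M(-\Theta))$ gives $\|Rx\|_*\le\rho N(x)$. Consequently,
$$\|R\Phi Ew\|_*\le\rho^t\|w\|_*\qquad\forall\Phi\in\mathcal M_{t-1}.\tag{13}$$

*Step 2: colouring.* Let $t\ge1$ and $\mathcal J\subseteq\mathcal L$, and choose any $\Phi_j\in\mathcal M_{t-1}$ for each $j\in\mathcal J$. Let $G$ have $j$-th column $|R\Phi_je_j|$ for $j\in\mathcal J$, and zero columns otherwise. We claim that the induced norm satisfies
$$\|G\|_*\le V(t)^2\rho^t.\tag{14}$$

Each set $\mathcal B_j(t)$ has at most $V(t)$ elements, and each element belongs to at most $V(t)$ such sets. Hence $\mathcal B_j(t)$ meets $\mathcal B_{j'}(t)$ for at most $V(t)^2-1$ indices $j'\ne j$. Greedy colouring splits $\mathcal J$ into at most $V(t)^2$ classes, within each of which the sets $\mathcal B_j(t)$ are disjoint.

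Fix a class. Build one product $\Phi\in\mathcal M_{t-1}$ whose parameters on $\mathcal B_j(t)$ copy those of $\Phi_j$, for every $j$ in the class. By Proposition 1, $R\Phi e_j=R\Phi_je_j$ for these $j$, and these vectors have disjoint supports.

Given $w\in\mathbb R^\nu$, let $w'$ agree with $w$ on the class and vanish elsewhere. Disjointness gives $|Gw'|=|R\Phi Ew'|$. By (13),
$$\|Gw'\|_*\le\rho^t\|w'\|_*\le\rho^t\|w\|_* .$$
Summing over the classes proves (14).

*Step 3: summation.* Set $t=h+s+1$. Since $\xi_{jl}\in\Xi_j$ and $\bar A=M(0)$, each vector $\bar A^s\xi_{jl}$ has the form $\Phi e_j$ with $\Phi\in\mathcal M_{t-1}$. By (4), $\Gamma(s)$ is a sum of at most $1+hV(h)\le tV(t)$ matrices of the type treated in Step 2, one for each $l$. Therefore
$$\mu^{-s}\|\Gamma(s)\|_*\le tV(t)^3(\rho/\mu)^t .$$
Sum over $s$, bound the spectral radius by the induced norm, and let $\rho\downarrow\hat\rho$. The series converge because $V\le\nu$. ∎

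We can now state the main result.

**Theorem 3.** Let Assumption 1 hold and let $\hat\rho<1$. Every integer $h\ge0$ such that
$$\sum_{t>h}t\,V(t)^3\,\hat\rho^{\,t}<1\tag{15}$$
makes (5) feasible with $h_1=\dots=h_\nu=h$. The matrix in (5a) then has order at most $n+\nu(1+hV(h))$, and (5b) consists of at most $\nu\,2^{hV(h)}$ scalar inequalities.

*Proof.* Choose maximal bases. We have $\operatorname{sr}(\bar A)\le\hat\rho<1$, and Proposition 5 with $\mu=1$ gives $\operatorname{sr}(\Gamma)<1$. Feasibility follows from Proposition 4, and the sizes from (4). ∎

**Corollary 1.** Fix $\varepsilon\in(0,1)$ and a subexponential bound $\bar V$. There is a horizon $h$, depending only on $\varepsilon$ and $\bar V$, at which (5) is feasible for every network with $V\le\bar V$ and $\hat\rho\le1-\varepsilon$. The order of (5a) and the number of constraints (5b) are $O(n)$, with constants depending only on $\varepsilon$ and $\bar V$. If $\bar V(t)=Kt^d$, with $K\ge1$ and $d\ge0$, one can take
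$$h=\left\lceil\frac2\varepsilon\left(\ln\frac{2K^3}{\varepsilon}+(3d+1)\ln\frac{3d+1}{\varepsilon}\right)\right\rceil.\tag{16}$$

*Proof.* The series $\sum_tt\bar V(t)^3(1-\varepsilon)^t$ converges by the root test, so one of its tails is smaller than one. For (16), let $p=3d+1$. Maximizing over $t$ gives $t^pe^{-\varepsilon t/2}\le(2p/(e\varepsilon))^p<(p/\varepsilon)^p$. The left side of (15) is therefore smaller than
$$K^3(p/\varepsilon)^p\sum_{t>h}e^{-\varepsilon t/2}\le K^3(p/\varepsilon)^p\,\frac2\varepsilon\,e^{-\varepsilon h/2}\le1 .\qquad∎$$

The horizon depends neither on the number of units nor on the size or conditioning of the weights. For an unrestricted network, (16) applies with $K=\nu$ and $d=0$, but (5b) may then contain exponentially many constraints.

### B. Necessity of the condition

The next two results relate $\hat\rho$ to δISS itself. They are versions, for time-invariant activations, of the classical equivalence for time-varying nonlinearities [8].

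**Theorem 4.** Fix $A$, the bounds $(c_i,r_i)$, and any matrix $B$, possibly zero. The following statements are equivalent.

- (i) System (1) is δISS for every admissible $f$, with $\beta$ and $\gamma$ allowed to depend on $f$.
- (ii) $\hat\rho<1$.
- (iii) Condition (5) is feasible for some horizons.

*Proof.* Theorem 3 shows that (ii) implies (iii), and Theorem 2 shows that (iii) implies (i). For the remaining implication, see the Appendix. ∎

Thus no valid criterion that uses only $A$, $B$, and the slope bounds certifies a network that (5) rejects at all horizons. If the input acts independently on the nonlinear units, even complete knowledge of the activations can add only boundary cases.

**Proposition 6.** Let the bounds be tight for a given $f$, and let the first $\nu$ rows of $B$ be linearly independent. If (1) is δISS, then $\hat\rho\le1$. Hence, if also $V\le\bar V$, the network with $A$ replaced by $(1-\varepsilon)A$ satisfies (5) at the horizon of Corollary 1.

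*Proof.* See the Appendix. ∎

## IV. Computational limits of δISS certification

In the *margin problem*, rational data $A$, $(c_i,r_i)$, and $\varepsilon\in(0,1)$ are given, with the promise that either $\hat\rho\le1-\varepsilon$ or $\hat\rho\ge1$. The task is to decide which case holds. By Theorem 4, this problem is solved by any test that guarantees δISS for all admissible activations and accepts every network with $\hat\rho\le1-\varepsilon$. Running times below count bit operations.

**Theorem 5.**

- (i) For every fixed $\varepsilon$ and every fixed subexponential bound $\bar V$, the margin problem is solvable in polynomial time on networks with $V\le\bar V$.
- (ii) For every $b>1$ there is a fixed $\varepsilon>0$ for which the margin problem is NP-hard on networks with $V(t)\le b^t$.
- (iii) Unless P = NP, no algorithm solves the margin problem in time polynomial in both the input length and $1/\varepsilon$, even on networks with $V(t)\le t$ for $t\ge1$.

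*Proof.* See the Appendix. ∎

The algorithm in (i) checks the hypotheses of Proposition 4 by rational linear algebra. It therefore needs no assumption on the accuracy of a semidefinite solver.

## V. Illustrative example

Let $f_i=\tanh$, $c_i=r_i=1/2$, $B=I_4$, and, for $g>0$,
$$A=\begin{bmatrix}0&0&g&-g\\0&0&g&-g\\1&0&0&0\\0&1&0&0\end{bmatrix}.$$
Here $\bar A=R=A/2$, and the matrices $M(\Theta)$ are the products $\Delta A$ with $\Delta=\operatorname{diag}(\delta_1,\dots,\delta_4)$ and $\delta_i\in[0,1]$. Two steps map $x_3e_3+x_4e_4$ to
$$g(x_3-x_4)(\tau e_3+\tau'e_4),\qquad\tau,\tau'\in[0,1].\tag{17}$$
They multiply $x_3-x_4$ by an arbitrary factor in $[-g,g]$, so $\hat\rho=\sqrt g$. By Proposition 6, the network is not δISS for $g>1$.

*Theorem 1 requires $g<1/2$.* Its hypothesis would also certify linear activations with slopes $(1,1,1,-1)$. For these, two steps multiply $e_1+e_2$ by $2g$.

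*Constant quadratic metrics require $g\le\sqrt3/2$.* Suppose that $x\mapsto f(Ax+u)$ is nonexpansive in $\|\cdot\|_P$ for every $u$. Differentiating and taking limits gives $\|\Delta Ax\|_P\le\|x\|_P$ for all $\Delta$ as above. Two steps map $x=x_1e_1+x_2e_2$ to $g(\delta_3x_1-\delta_4x_2)(\delta_1e_1+\delta_2e_2)$. Hence
$$\|x\|_P\ge g\kappa\max\{|x_1|,|x_2|,|x_1-x_2|\},\qquad\kappa=\max\{\|e_1\|_P,\|e_2\|_P,\|e_1+e_2\|_P\}.$$
Apply this to $(x_1,x_2)=(1,-1)$, $(2,1)$, and $(1,2)$, and add the squares. We obtain
$$12g^2\kappa^2\le6(p_{11}+p_{12}+p_{22})=3\big(\|e_1\|_P^2+\|e_2\|_P^2+\|e_1+e_2\|_P^2\big)\le9\kappa^2 .$$
This limit applies to (10), and to every other test that certifies one-step contraction in a constant quadratic norm.

*Theorem 2 certifies every $g<1$.* Take $h_3=h_4=2p$ and $h_1=h_2=2p+1$, with $p\ge1$. By (17), each element of $\Xi_j$ has the form $\pm g^p(\tau e_3+\tau'e_4)$ with $\tau,\tau'\in\{0,1\}$. Thus $J_j=g^p[e_3\ \ e_4]$ is an adapted basis.

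The matrix $\bar A$ is nilpotent, and every column of $\Gamma$ equals $g^{p+1}[1\ \ 1\ \ \tfrac12\ \ \tfrac12]^T$. Therefore $\operatorname{sr}(\Gamma)=3g^{p+1}$, and Proposition 4 applies for large $p$. For $g=0.9$, which both previous tests reject, $p=10$ gives $\operatorname{sr}(\Gamma)<0.95$. For every $p$, inequality (5a) has order 12 and (5b) reduces to three inequalities per unit.

## VI. Conclusions

The condition of [1] has been extended to a family of LMIs that characterizes δISS under all activations with given slope bounds. For a fixed subexponential growth bound and a fixed margin, an LMI of order $O(n)$ with $O(n)$ scalar constraints suffices. Unless P = NP, the polynomial-time guarantee cannot be extended to any exponential growth bound.

The constants in Corollary 1 are worst-case estimates and can be very large, and no numerical study has been carried out. For positive horizons, (5) is not jointly convex in $A$ and the certificate, so it does not directly replace the design LMIs of [1]. Controller design, and polynomial-size conditions for local networks with dense low-rank feedback, are left open.

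## Appendix

### Proof of Theorem 4, (i) implies (ii)

We use only the input $u=0$. Linear admissible activations show that $\operatorname{sr}(M(\Theta))<1$ for all $\Theta\in\mathcal D$. Let $\mathcal C$ be the set of $i\in\mathcal L$ such that $R_i\Phi e_i\ne0$ for some $\Phi\in\bigcup_t\mathcal M_t$.

*Step 1: a reference matrix.* We find $\bar\Theta$, with all $|\bar\theta_j|<1$, such that $\bar M=M(\bar\Theta)$ satisfies
$$R_i\bar M^k\ne0\qquad\forall k\ge0,\ \forall i\in\mathcal C.\tag{18}$$

Let $H(z)=R(zI_n-\bar A)^{-1}E$, and draw an edge from $j$ to $j'$ when $H_{j'j}\not\equiv0$. Fix $i\in\mathcal C$. Expanding $R_i\Phi e_i$ in the parameters $\theta_j$ shows that $i$ lies on a cycle of this graph. Take a shortest such cycle $i\to j_1\to\dots\to j_p\to i$, where $p=0$ is allowed. For large $|z|$,
$$F(z,\Theta):=R_i(zI_n-M(\Theta))^{-1}e_i=\big[H+H\Theta H+H\Theta H\Theta H+\cdots\big]_{ii}.$$
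The distance from $i$ to $j_s$ is exactly $s$, so only one ordering of $j_1,\dots,j_p$ forms a walk from $i$. The coefficient of $\theta_{j_1}\cdots\theta_{j_p}$ in $F$ is thus a single product of nonzero rational functions.

Hence $F(z_0,\Theta)\ne0$ for some $\Theta\in\mathcal D$ and some real $z_0>1$. Let $\Theta'$ be obtained by adding $1/F(z_0,\Theta)$ to $\theta_i$; it need not lie in $\mathcal D$. The vector $v=(z_0I_n-M(\Theta))^{-1}e_i$ satisfies $M(\Theta')v=z_0v$ and $R_iv\ne0$. So the polynomial map $\Theta\mapsto R_iM(\Theta)^n$ is not identically zero.

Choose $\bar\Theta$ in the interior of $\mathcal D$, outside the zero sets of these finitely many maps. The range of every power of $\bar M$ contains the range of $\bar M^n$, which gives (18).

*Step 2: units outside $\mathcal C$.* Let $\mathcal D_0$ consist of the matrices $\Theta\in\mathcal D$ with $\theta_i=\bar\theta_i$ for all $i\in\mathcal L\setminus\mathcal C$. Let $\hat\rho_0$ be the joint spectral radius of $\{M(\Theta):\Theta\in\mathcal D_0\}$. We show that $\hat\rho\le\hat\rho_0$.

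Write each factor of a product in $\mathcal M_t$ as
$$M(\Theta)=M(\Theta^0)+\sum_{i\in\mathcal L\setminus\mathcal C}(\theta_i-\bar\theta_i)e_iR_i,\qquad\Theta^0\in\mathcal D_0,$$
and expand. Every $e_jR_j$ lies in the linear span of $\mathcal M_1$. By the definition of $\mathcal C$, any term containing the same $e_iR_i$ twice therefore vanishes.

At most $(t+1)^\nu$ terms remain, each with at most $\nu$ rank-one factors. For any $\rho>\hat\rho_0$, each has norm at most $C\rho^t$, with $C$ independent of $t$ and of the product. Thus $\hat\rho\le\hat\rho_0$.

*Step 3: a destabilizing activation.* Suppose that $\hat\rho_0\ge1$. For $i\in\mathcal C$, the rows $A_i\bar M^k$, $k\ge0$, are nonzero by (18). They are pairwise distinct, because $I_n-\bar M^p$ is invertible for $p\ge1$. Avoiding countably many hyperplanes, choose $\bar x$ so that, for each $i\in\mathcal C$, the numbers $v_i(k)=A_i\bar M^k\bar x$ are nonzero and pairwise distinct.

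By (3) applied to $\mathcal D_0$, for each $N\ge1$ there are matrices $\Theta^N(k)\in\mathcal D_0$ and vectors $y^N(k)$ such that
$$y^N(k+1)=M(\Theta^N(k))\,y^N(k),\qquad\|y^N(0)\|=1,\qquad\|y^N(N)\|\ge1 .$$

For $i\in\mathcal C$ and $0\le k<N$, choose a continuous, piecewise linear, compactly supported function $\psi_{iNk}$ with slopes in $[-1-\bar\theta_i,\,1-\bar\theta_i]$ and
$$\psi_{iNk}(s)=(\theta_i^N(k)-\bar\theta_i)\,s\qquad\text{for }|s|\le|A_iy^N(k)| .$$
Such a function exists because zero is interior to the slope interval. Let $\mathcal I_{iNk}$ be a compact interval containing its support and the points $0$ and $A_iy^N(k)$.

Choose $\sigma_1,\sigma_2,\dots$ recursively. Take $\sigma_N$ so large that, for each $i\in\mathcal C$, the intervals $\sigma_Nv_i(k)+\mathcal I_{iNk}$, $k<N$, are disjoint from each other, from those of earlier stages, and from $[-N,N]$. Define
$$f_i(v)=(c_i+r_i\bar\theta_i)\,v+r_i\sum_{N\ge1}\sum_{k<N}\psi_{iNk}\big(v-\sigma_Nv_i(k)\big),\qquad i\in\mathcal C .$$
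Let the other units be linear, with slope $c_i+r_i\bar\theta_i$ on $\mathcal L\setminus\mathcal C$ and $c_i$ outside $\mathcal L$.

This $f$ is admissible. By substitution, both $\sigma_N\bar M^k\bar x$ and $\sigma_N\bar M^k\bar x+y^N(k)$ solve (1) with $u=0$ up to time $N$. Then δISS forces $\beta(1,N)\ge1$ for every $N$, which is impossible. Hence $\hat\rho\le\hat\rho_0<1$. ∎

### Proof of Proposition 6

Fix $\alpha\in(0,1)$. Each $f_i$ with $i\in\mathcal L$ is absolutely continuous. By tightness, its derivative exceeds $c_i+\alpha r_i$ at some point and is below $c_i-\alpha r_i$ at another. The intermediate value theorem then gives $s_0>0$ such that the equation
$$f_i(v+s)-f_i(v)=(c_i+r_i\theta)s$$
has a solution $v$ whenever $|s|\le s_0$, $|\theta|\le\alpha$, and $i\in\mathcal L$.

Choose $s_1>0$ with $\|A\|\beta(s_1,0)\le s_0$. Consider two trajectories with a common input and $\|\delta x(0)\|=s_1$. By δISS, $\|A\delta x(k)\|\le s_0$, whatever inputs are applied before time $k$.

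The rank assumption lets $u(k)$ assign the first $\nu$ entries of $Ax_2(k)+Bu(k)$ freely. At each step we can therefore obtain $\delta x(k+1)=M(\alpha\Theta)\delta x(k)$ for any desired $\Theta\in\mathcal D$. It follows that all finite products of matrices $M(\alpha\Theta)$ have norm at most $\beta(s_1,0)/s_1$.

Finally,
$$\alpha M(\Theta)=\tfrac{1+\alpha}2M(\alpha\Theta)-\tfrac{1-\alpha}2M(-\alpha\Theta),$$
and the absolute values of the two coefficients sum to one. The same bound thus holds for products of matrices $\alpha M(\Theta)$, so $\alpha\hat\rho\le1$. Letting $\alpha\to1$ gives $\hat\rho\le1$. The last claim follows because $\hat\rho$ is positively homogeneous in $A$. ∎

### Proof of Theorem 5

*Part (i).* Let $\mu=1-\varepsilon/2$, and fix a constant $h\ge1$ such that
$$\frac2{\sqrt{1-\mu^2}}\sum_{t>h}t\,\bar V(t)^3\Big(\frac{1-\varepsilon}\mu\Big)^t<1.\tag{19}$$
For a rational matrix $F$, the condition $\operatorname{sr}(F)<1$ is decidable in polynomial time. It holds exactly when the linear equation $X-FXF^T=I$ has a unique solution and this solution is positive definite.

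The algorithm rejects unless $\operatorname{sr}(\bar A/\mu)<1$. It then lists the sets $\Xi_j$ at horizon $h$, using Proposition 1(b). These have bounded cardinality, so maximal bases can be found by exhaustive search. Next it computes the rational numbers
$$y_{ijl}=\sum_{s\ge0}\mu^{-2s}(R_i\bar A^s\xi_{jl})^2=R_iX_{jl}R_i^T,\qquad X_{jl}-\mu^{-2}\bar AX_{jl}\bar A^T=\xi_{jl}\xi_{jl}^T .$$
It chooses a rational $\bar\Gamma_{ij}$ between $\sum_l\sqrt{y_{ijl}/(1-\mu^2)}$ and twice that number, and accepts if and only if $\operatorname{sr}(\bar\Gamma)<1$. All these steps take polynomial time.

The Cauchy–Schwarz inequality and the bound of the $\ell_2$ norm by the $\ell_1$ norm give
$$\Gamma\le\bar\Gamma\le\frac2{\sqrt{1-\mu^2}}\sum_{s\ge0}\mu^{-s}\Gamma(s).$$
The spectral radius is monotone on nonnegative matrices. Acceptance therefore implies $\hat\rho<1$, by Proposition 4 and Theorem 2. Conversely, $\hat\rho\le1-\varepsilon$ implies acceptance, by (12) and (19).

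*Parts (ii) and (iii).* We use two known results.

- There is a rational $\delta\in(0,1)$ for which the following problem is NP-hard [21]. Given a graph with degrees between one and three and a positive integer $\kappa$, distinguish whether its maximum cut is at least $\kappa$ or at most $(1-\delta)\kappa$.
- For every $\tau>0$ there is a constant $D$ with the following property. For each $N$, one can construct in time polynomial in $N$ a rational symmetric stochastic $N\times N$ matrix $Q$, with at most $D$ nonzero entries per row, such that $\|Q-\Pi\|\le\tau$, where $\Pi=\mathbf 1\mathbf 1^T/N$. It suffices to take a fixed power of the lazy random walk on an explicit constant-degree expander, see [22, Section 2].

Consider an instance of the first problem, with $N$ vertices and Laplacian matrix $L$. Then $L\succeq0$ and $\|L\|\le6$. By convexity,
$$\omega:=\frac1N\max_{\theta\in[-1,1]^N}\theta^TL\theta=\frac4N\cdot(\text{maximum cut}).$$
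We have $\omega\ge1$, since there are at least $N/2$ edges and some cut contains at least half of them.

Set $\omega_0=4\kappa/N$ and $\tau=\delta/12$. Define a network of $2N$ units with $(c_i,r_i)=(0,1)$ and matrix
$$A^\circ=\begin{bmatrix}0&Q^2/\omega_0\\L&0\end{bmatrix}.$$
We claim that its rate $\hat\rho_\circ$ satisfies
$$\omega/\omega_0\le\hat\rho_\circ^{\,2}\le(1+\delta)\,\omega/\omega_0.\tag{20}$$

A product of $2t$ transition matrices is block diagonal. Apart from bounded end factors, each block is a product of $t-1$ matrices $Q\Theta'L\Theta Q/\omega_0$, where $\Theta=\operatorname{diag}(\theta)$ and $\Theta'=\operatorname{diag}(\theta')$ with $\theta,\theta'\in[-1,1]^N$. By the Cauchy–Schwarz inequality for $L$,
$$\|Q\Theta'L\Theta Q\|\le\|\Pi\Theta'L\Theta\Pi\|+12\tau=\frac{|\theta'^TL\theta|}N+\delta\le(1+\delta)\omega .$$
This gives the upper bound in (20). For the lower bound, keep $\theta=\theta'$ equal to the sign vector of a maximum cut. The diagonal block $\Theta Q^2\Theta L/\omega_0$ of the two-step matrix has the spectrum of the symmetric matrix $Q\Theta L\Theta Q/\omega_0$, whose Rayleigh quotient at $\mathbf 1$ is $\omega/\omega_0$.

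Now insert a delay line of $\ell-1$ identity units after each nonlinear unit. The increments of the nonlinear units split into $\ell$ independent interleaved copies of the original dynamics. The new network therefore satisfies
$$\hat\rho=\hat\rho_\circ^{\,1/\ell},\qquad V(t)\le\min\big\{2N,\ (1+D')^{\lfloor t/\ell\rfloor}\big\},\qquad D'=\max\{4,D^2\}.$$
By (20), a maximum cut of at least $\kappa$ gives $\hat\rho\ge1$. A maximum cut of at most $(1-\delta)\kappa$ gives
$$\hat\rho\le(1-\delta^2)^{1/(2\ell)}\le1-\varepsilon,\qquad\varepsilon=\frac{\delta^2}{2\ell}.$$

For (ii), take a constant $\ell$ with $b^\ell\ge1+D'$, so that $V(t)\le b^t$. For (iii), take $\ell=2N$. Then $V(t)=1$ for $t<\ell$ and $V(t)\le2N\le t$ for $t\ge\ell$, while the network size and $1/\varepsilon$ are polynomial in $N$. ∎
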